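# Exponential Lower Bounds from Randomized Learning, and Lower Bounds without Advice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Volkovich [29] showed that if a circuit class $\mathcal C$ has an efficient randomized learning algorithm, then $\mathsf{BPTIME}(n^{\omega(1)})/1\not\subseteq\mathsf{P/poly}[\mathcal C]$. That argument needs a bit of advice, and when scaled up to exponential time it stops at half-exponential circuit size. Under the same hypothesis, we show that either $\mathsf P\not\subseteq\mathsf{P/poly}[\mathcal C]$, or both of the following bounds hold against *unrestricted* circuits:

1. $\mathsf{BPE}/1\not\subseteq\mathsf{SIZE}(2^{\varepsilon n})$ for some $\varepsilon>0$.
2. $\mathsf{BPE}\not\subseteq\mathsf{SIZE}(e_\alpha(n))$ for every $\alpha<1$, where $e_\alpha$ is the $\alpha$-th fractional iterate of the exponential function.

The first bound is optimal up to $\varepsilon$ and implies Volkovich's theorem by padding. The second passes the half-exponential threshold $\alpha=1/2$ with no advice and no promise. In particular, $\mathsf{BPTIME}(e_\delta(n))\not\subseteq\mathsf{P/poly}[\mathcal C]$ for every learnable $\mathcal C$ and every $\delta>0$. Both proofs use the learner to condense a hard function to logarithmically many variables, inside an iterated win-win argument in the style of [6].

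## 1 Introduction

An algorithm that learns a circuit class exposes a weakness of that class. Fortnow and Klivans [8] asked how to turn this weakness into an explicit function that the class cannot compute. In this paper we study how hard that function can be made when the learner is randomized.

For deterministic exact learners the answer is essentially known. Klivans, Kothari and Oliveira [18] diagonalize directly against the learner, and defeat circuits of size $s$ in time polynomial in $s$. With a randomized learner, different coin tosses lead to different diagonal functions, so this method does not define a language.

For randomized learners, [8] obtained $\mathsf{BPEXP}\not\subseteq\mathsf{P/poly}[\mathcal C]$. Using the padding method of Santhanam [25], Volkovich [29] proved
$$\mathsf{BPTIME}(n^{\omega(1)})/1\not\subseteq\mathsf{P/poly}[\mathcal C]\qquad\text{and}\qquad \mathsf{BPP}/1\not\subseteq\mathsf{SIZE}(n^k)[\mathcal C]\ \text{ for every }k,\tag{1}$$
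and asked whether the advice is needed. Later work mainly weakened the hypothesis. Even barely non-trivial learners give $\mathsf{BPE}\not\subseteq\mathsf{SIZE}(n^k)[\mathcal C]$ [22], and there is a quantum analogue [3]. See [9] for a recent survey. With an MCSP oracle, fixed-polynomial bounds are known using one advice bit [14] or nondeterminism [13], and near-maximum bounds are known using $2^{\varepsilon n}$ advice bits [12].

The proof of (1) is a two-case win-win argument. At exponential time, such arguments give only *half-exponential* bounds, that is, sizes $h$ with $h(h(n))$ roughly $2^n$ [20]. This obstacle has been overcome for several classes that have access to a prover [5,19,23]. Chen, Lu, Oliveira, Ren and Santhanam [6] overcame it for constructing strings with a dense property in $\mathsf P$. Their theorem does not apply to a randomized learner, whose success probability is unconstrained on functions of intermediate complexity.

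### 1.1 Our Results

We call $\mathcal C$ *learnable* if it is learnable in randomized polynomial time with membership queries under the uniform distribution (Definition 2). The learner need not be proper. This covers both models of [29]: PAC learning with membership queries, and randomized exact learning [2].

**Theorem 1.** *Let $\mathcal C$ be a learnable circuit class. Then $\mathsf P\not\subseteq\mathsf{P/poly}[\mathcal C]$, or there is $\varepsilon>0$ such that $\mathsf{BPE}/1\not\subseteq\mathsf{SIZE}(2^{\varepsilon n})$ and $\mathsf{PromiseBPE}\not\subseteq\mathsf{SIZE}(2^{\varepsilon n})$.*

Each alternative implies both statements in (1). The first does so trivially, and is also set aside at the start of the proof in [29]. The second does so by padding (Section 5.3). If $\mathcal C$ is the class of all circuits, only the second alternative is possible.

The next theorem uses no advice. The functions $e_\alpha$ of Definition 3 satisfy $e_0(n)=n$, $e_1(n)=2^n$ and $e_\alpha\circ e_\beta=e_{\alpha+\beta}$. Thus $e_{1/2}$ is half-exponential.

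**Theorem 2.** *Let $\mathcal C$ be a learnable circuit class. Then $\mathsf P\not\subseteq\mathsf{P/poly}[\mathcal C]$, or both of the following hold:*

1. *$\mathsf{BPE}\not\subseteq\mathsf{SIZE}(e_\alpha(n))$ for every $0\le\alpha<1$.*
2. *$\mathsf{BPTIME}(e_\beta(n))\not\subseteq\mathsf{SIZE}(e_\alpha(n))$ for all $0\le\alpha<\beta\le1$.*

This is tight on the fractional scale up to the endpoint, since $\mathsf{BPTIME}(e_\beta)\subseteq\mathsf{SIZE}(e_\alpha)$ when $\alpha>\beta$. Either alternative gives the following.

**Theorem 3.** *If $\mathcal C$ is learnable, then $\mathsf{BPTIME}(e_\delta(n))\not\subseteq\mathsf{P/poly}[\mathcal C]$ for every $\delta>0$.*

So the advice in the first statement of (1) can be dropped for every fractional-exponential time bound. This is a partial answer to the question of [29]: we do not remove the advice for polynomial or quasi-polynomial time.

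### 1.2 Our Techniques and Ideas

**Learning a Parallel Computation.** The proof of (1) learns a self-reducible, self-correctable PSPACE-complete language [16,28]. We use a two-parameter family $F_{r,\ell}$, which encodes parallel computations of size $2^{O(r)}$ and depth $2^\ell$ by layers of polynomials, as in [11,7]. If $F_{r,\ell}$ has circuits of size $2^{O(\ell)}$, the learner simulates these computations in time $2^{O(\ell)}$.

**Condensing Hardness.** Otherwise $F_{r,\ell}$ is hard, but it has $\Theta(r)$ variables, possibly far more than $\ell$. We turn it into a function on $4\ell$ variables with hardness $2^{\Omega(\ell)}$. To do so we build a hitting set from $F_{r,\ell}$, and use it both for candidate truth tables and for the learner's coins. A greedy selection, adapted from the derandomization of BPP by hitting sets [1,10], finds a few candidates of which one is hard. The whole procedure is deterministic and parallel, so a later member of the family encodes it.

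**Two Ways to Iterate.** For Theorem 1 we follow the iterative win-win method of [6]. We condense repeatedly, letting $\ell$ grow faster than $r$, until an easy member of the family appears. The advice bit marks that member.

For Theorem 2 we run the learner only on members already known to be easy, so the promise is always kept. An assumed circuit upper bound for BPE applies to the condensed functions, and this enlarges the range known to be easy. A constant number of rounds yields a contradiction. Repeating a translation step in this way goes back to [17,20]. Here, however, the step must *shorten* inputs, which padding cannot do.

### 1.3 Organization

Section 2 contains definitions and standard tools. Section 3 constructs the family $F_{r,\ell}$, and Section 4 condenses its hardness. Section 5 proves the three theorems. Section 6 lists open questions.

## 2 Preliminaries

Logarithms are to base 2. We identify a Boolean function with its truth table.

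**Definition 1 (Circuits and Classes).** *We write $\mathrm{size}(f)$ for the least number of binary gates in a circuit for $f$, with constants free. $\mathsf{SIZE}(s(n))$ consists of the languages $L$ whose length-$n$ slices satisfy $\mathrm{size}(L|_n)=O(s(n))$. A* circuit class *$\mathcal C$ is closed under fixing inputs without increase in size, and its circuits can be simulated by general circuits with polynomial overhead. The suffix $[\mathcal C]$ restricts the circuits to $\mathcal C$. We put $\mathsf{BPE}=\mathsf{BPTIME}(2^{O(n)})$. The suffix $/1$ allows one advice bit per input length, with bounded error required only for the correct bit.*

**Definition 2 (Learning).** *A class $\mathcal C$ is* learnable *if there is a randomized algorithm with the following behavior. Given $n,s,\eta$ and oracle access to $f:\{0,1\}^n\to\{0,1\}$, it runs in time $\mathrm{poly}(n,s,1/\eta)$. If $f$ has a $\mathcal C$-circuit of size at most $s$, then with probability at least $2/3$ it outputs a Boolean circuit that differs from $f$ on at most an $\eta$ fraction of inputs.*

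As usual, repeating the learner and testing its hypotheses on fresh samples reduces the failure probability to $2^{-t}$ at a cost polynomial in $t$.

**Lemma 1.** *If $\mathcal C$ is learnable and $\mathsf P\subseteq\mathsf{P/poly}[\mathcal C]$, then the class of all circuits is learnable.*

*Proof.* Circuit evaluation has polynomial-size $\mathcal C$-circuits. Fix the inputs that describe the evaluated circuit. This shows that every $n$-variable function of size at most $s$ has a $\mathcal C$-circuit of size $p(n,s)$, for a fixed polynomial $p$. Run the learner with this size bound. ∎

**Definition 3 (Fractional Exponentials, cf. [20]).** *Let $A(x)=x$ for $0\le x<1$, and $A(x)=1+A(\log x)$ for $x\ge1$. This is an increasing continuous bijection of $[0,\infty)$. For $\alpha\ge0$, set $e_\alpha(x)=A^{-1}(A(x)+\alpha)$.*

**Observation 1.**

1. *$e_1(x)=2^x$ and $e_\alpha\circ e_\beta=e_{\alpha+\beta}$.*
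2. *If $\alpha<\beta$ and $k\ge1$, then $e_\alpha(x^k)^k\le e_\beta(x)$ for all large $x$.*
3. *For rational $\alpha\in[0,1]$, an integer in $[e_\alpha(n)-2,e_\alpha(n)]$ is computable in time $\mathrm{poly}(n)$.*

*Proof.* Part 1 is immediate. The function $A$ is piecewise differentiable with $A'(y)=A'(\log y)/(y\ln2)$ for $y>1$, so $A'$ is bounded and tends to $0$. Since $A(x)=2+A(\log\log x)$ for $x\ge 2$, we get $A(x^k)-A(x)\to0$, which gives Part 2. For Part 3, evaluate the $O(\log^*n)$ logarithms and exponentials with $O(n)$ bits of precision. This suffices because $A^{-1}$ has slope $2^{O(n)}$ in the relevant range. ∎

**Definition 4 (Shallow Procedures).** *Let $D\le 2^R$. An* $(R,D)$-procedure *works deterministically on a table of $2^{O(R)}$ bits for $\mathrm{poly}(R,D)$ rounds. Each round does one of the following:*

- *It applies to the table a map computable in space $O(R)$.*
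- *It splits the table into equal blocks and applies a $\mathrm{poly}(R,D)$-time algorithm to each block.*

*The machines and implied constants are fixed. The machines receive the round number and $O(R)$ bits of parameters. Unless an input table is specified, the table is initially empty.*

**Fact 1 ([4,24]).** *There is a one-tape alternating machine $U$ such that the following holds for every $(R,D)$-procedure without an input table. From the parameters and an index into the final table, one can compute in time $\mathrm{poly}(R)$ a configuration from which $U$ accepts iff the indexed bit is $1$. From this configuration, $U$ uses $O(R)$ cells and $\mathrm{poly}(R,D)$ steps.*

Indeed, a round of the first kind has circuits of depth $O(R^2)$ [4], and a round of the second kind has its tableau circuit. So the procedure has circuits of depth $\mathrm{poly}(R,D)$ that can be printed in space $O(R)$. An alternating machine evaluates them within the stated bounds [24], and we take $U$ to be universal.

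**Fact 2 (Locally List-Decodable Codes [27]).** *There is an integer $c$ such that, for $2\le m\le2^n$, there is an $\mathbb F_2$-linear map $f\mapsto\hat f$ from functions on $n$ variables to functions on $cn$ variables with the following properties:*

1. *The table of $\hat f$ is computable from that of $f$ in space $O(n)$.*
2. *If $f$ has exactly one nonzero value, then $\mathrm{size}(\hat f)\le(nm)^c$.*
3. *If a circuit of size at most $S$, where $S\ge1$, agrees with $\hat f$ on at least a $\frac12+\frac1{4m}$ fraction of inputs, then both $f$ and $\hat f$ have size at most $S(nm)^c$.*

Here $\hat f$ is the low-degree extension of $f$ over a field of characteristic two and size $\mathrm{poly}(n,m)$, concatenated with the Hadamard code. Parts 1 and 2 follow from the interpolation formula. The decoder of [27] recovers the extension at every point, which gives both conclusions of Part 3.

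**Fact 3 (Nisan–Wigderson [21]).** *Let $g$ have $k$ variables, and let $I_1,\dots,I_m\subseteq[u]$ have size $k$ and pairwise intersections of size at most $v$. Suppose every restriction of $g$ to at most $v$ free variables has size at most $K$. Put $G(z)=(g(z|_{I_1}),\dots,g(z|_{I_m}))$. If a circuit of size $S$ distinguishes the output of $G$ from uniform with advantage at least $1/4$, then a circuit of size $S+mK+O(1)$ agrees with $g$ on at least a $\frac12+\frac1{4m}$ fraction of inputs.*

## 3 Learning Parallel Computations

By Lemma 1, it suffices to prove the second alternatives of Theorems 1 and 2 when the class of all circuits is learnable. **We assume this from now on.**

A pair of integers $(r,\ell)$ is *admissible* if $\ell^*\le\ell\le r\le2^\ell$, where $\ell^*$ is a sufficiently large constant. Fix such a pair.

Encode the configurations of $U$ on $r$ cells by $k=\Theta(r)$ bits, with $k\ge r$. We may assume that every configuration has two successors. Halting configurations are their own successors. Malformed strings, and configurations about to leave the $r$ cells, count as rejecting.

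Let $V_0\equiv0$. For halting $x$, let $V_{i+1}(x)$ indicate whether $x$ is accepting. For other $x$, let it be the OR or the AND of $V_i$ on the successors of $x$, according to the type of $x$. Write $V^{r,\ell}=V_{2^\ell}$.

There is a formula $\Phi(x,y,z,u,v)$, constructible in time $\mathrm{poly}(r)$, stating that $y,z$ are the first and second successors of $x$ and that the rule at $x$ maps $(u,v)$ to $1$. Hence
$$V_{i+1}(x)=\sum_{y,z}\Phi(x,y,z,V_i(y),V_i(z)),$$
where at most one term is nonzero.

We now arithmetize this identity. Let $p=\lceil\log k\rceil$ and $d=\lceil k/p\rceil$, and pad configurations to $dp$ bits. Let $\mathbb F$ be a field of size $2^q$, and identify $\{0,1\}^p$ with a subset $\Gamma\subseteq\mathbb F$. Configurations are then points of $\Gamma^d$, and each of their bits is given by a univariate polynomial of degree less than $|\Gamma|$. Substituting these polynomials into the arithmetized formula gives a polynomial $\tilde\Phi$ of degree $\mathrm{poly}(r)$.

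Let $\tilde V_i$ extend $V_i$, and let $\mathrm{EQ}$ extend the equality predicate on $\Gamma^d\times\Gamma^d$, both with individual degrees less than $|\Gamma|$. Then
$$\tilde V_{i+1}(w)=\sum_{x,y,z\in\Gamma^d}\mathrm{EQ}(w,x)\,\tilde\Phi\big(x,y,z,\tilde V_i(y),\tilde V_i(z)\big).\tag{2}$$

Start a list of polynomials with $P_0=\tilde V_0=0$. For each $i=0,\dots,2^\ell-1$, append the summand of (2). Then append the $3d$ polynomials obtained by summing its $x,y,z$ coordinates over $\Gamma$, one at a time. Regard all members of the resulting list $P_0,\dots,P_J$ as polynomials on $\mathbb F^{4d}$. They have the following properties.

- $J=2^\ell(3d+1)=2^{O(\ell)}$, and $P_J$ extends $V^{r,\ell}$.
- Every $P_j$ has total degree at most some $\Delta=\mathrm{poly}(r)$ that does not depend on $\mathbb F$. We take the least $q\ge p$ with $2^q\ge\Delta+2$. Then $q=O(\log r)$, so a point of $\mathbb F^{4d}$ has $O(r)$ bits.
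- $P_j$ is computable in time $\mathrm{poly}(r)$ with oracle access to $P_{j-1}$. The queries are non-adaptive and computable in space $O(r)$.

**Definition 5 (The Family).** *The Boolean function $F_{r,\ell}$ maps $(j,v,t)$ to the $t$-th bit of $P_j(v)$, and is $0$ on invalid indices. An admissible pair $(r,\ell)$ is* easy *if $\mathrm{size}(F_{r,\ell})\le2^{a\ell}$, where $a$ is the integer constant of Lemma 4.*

The function $F_{r,\ell}$ has between $r$ and $O(r)$ variables. We may therefore take $a$ large enough that **every admissible pair $(\ell,\ell)$ is easy**. By computing the tables of $P_0,\dots,P_J$ in order, an $(r,2^\ell)$-procedure produces the table of $F_{r,\ell}$.

**Lemma 2.** *Given an easy pair $(r,\ell)$, a randomized algorithm running in time $2^{O(\ell)}$ outputs, with probability at least $3/4$, a circuit that computes $V^{r,\ell}$ on all inputs.*

*Proof.* We construct exact circuits $C_0,\dots,C_J$ for $P_0,\dots,P_J$. The circuit $C_0$ is trivial. Given $C_{j-1}$, we can answer membership queries to $P_j$.

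Each of the $q$ output bits of $P_j$ is a restriction of $F_{r,\ell}$, so it has size at most $2^{a\ell}$. Learn each bit with error $1/(10q(\Delta+1))$ and failure probability $1/(8qJ)$. If all these calls succeed, we have a circuit $h$ that differs from $P_j$ on at most a $1/(10(\Delta+1))$ fraction of points.

Fix a point $v$ and choose a random direction $u$. Interpolate from the values $h(v+\lambda u)$ at $\Delta+1$ distinct nonzero elements $\lambda$. Each queried point is uniform, so the result at $\lambda=0$ is $P_j(v)$ with probability at least $9/10$.

Let $C_j$ take the plurality of these results over $O(r)$ independently chosen, hardwired directions. There are $2^{O(r)}$ points and $J=2^{O(r)}$. By the Chernoff and union bounds, $C_j$ is correct everywhere except with probability $1/(8J)$.

The circuit $C_j$ contains copies of $h$ but does not contain $C_{j-1}$. Its size is thus $2^{O(\ell)}$, with a constant independent of $j$. The total time is $2^{O(\ell)}$, and the total failure probability is at most $1/4$. ∎

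## 4 Condensing Hardness with a Learner

A list $H$ of $N$-bit strings *hits size $S$* if every circuit of size at most $S$ that accepts at least half of $\{0,1\}^N$ accepts a member of $H$.

We need hitting sets that have short seeds and are computed by shallow procedures. In [6] this role is played by a variant of the Shaltiel–Umans generator [26]. We use a construction based only on Facts 2 and 3. Its first step is the recursion of Impagliazzo, Shaltiel and Wigderson [15].

**Lemma 3.** *Let $n\ge2$ and $2\le m\le2^n$. Given the table of an $n$-variable function $f$, an $(n,m)$-procedure computes a list $H_m(f)$ of $2^{O(n)}$ strings of length $m$ with the following property. If a circuit of size at most $S$, where $S\ge1$, accepts at least a quarter of $\{0,1\}^m$ and rejects all of $H_m(f)$, then $\mathrm{size}(f)\le S\,(nm)^{O(\log n)}$.*

*Proof.* We recurse on $n$, keeping $m$ fixed. Once $2^n<m$, we return the empty list. In that case $\mathrm{size}(f)=O(m)$.

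Otherwise, take $\hat f$ from Fact 2, on $k=cn$ variables, and let $u=4^{c+1}k$. A random $k$-subset of $[u]$ meets a fixed one in more than $n/2$ points with probability at most $2^k(k/u)^{n/2}=2^{-n}$. So $m$ rounds of exhaustive greedy search produce $m$ such subsets with pairwise intersections of size at most $\lfloor n/2\rfloor$. Let $G$ be the generator of Fact 3 for $\hat f$ and these sets.

The list $H_m(f)$ consists of all outputs of $G$, together with $H_m(f')$ for every restriction $f'$ of $\hat f$ to $\lfloor n/2\rfloor$ free variables. There are at most $3^k$ such restrictions. A node of the recursion is therefore specified by $O(n+n/2+\cdots)=O(n)$ bits, which bounds the length of the list. There are $O(\log n)$ levels, and each takes $m+O(1)$ rounds of space $O(n)$.

Suppose a circuit as in the statement exists. It distinguishes the generator at every node from uniform with advantage at least $1/4$. Let $K_i$ be the largest size of a function at depth $i$ of the recursion. Facts 2 and 3 give
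$$K_i\le(nm)^c\,(S+mK_{i+1}+O(1)).$$
At the last level $K_i=O(m)$, and the bound follows. ∎

For an admissible pair, define
$$\varphi(r,\ell)=\begin{cases}r&\text{if }\log^2r\le\ell,\\ r^2&\text{otherwise.}\end{cases}$$

**Lemma 4.** *For admissible $(r,\ell)$ and $N=2^\ell$, a $(\varphi(r,\ell),N)$-procedure computes a nonempty list $H$ of $2^{O(\varphi(r,\ell))}$ strings of length $N$ with the following property. For every constant $\kappa$ there is a constant $a$ such that, if $\mathrm{size}(F_{r,\ell})>N^a$, then $H$ hits size $N^\kappa$.*

*Proof.* Let $f=F_{r,\ell}$, on $n$ variables. Note that $N\le2^n$ and $n=O(N)$. For $0\le j\le2^n$, let $f_j$ agree with $f$ on the first $j$ inputs and vanish elsewhere. Let $\hat f_j$ be its encoding from Fact 2, with parameter $N$.

Graphs of polynomials of degree less than $\ell$ give $N$ sets of size $cn$, with pairwise intersections at most $\ell$, in a universe of size $m=O(n^2)$ [21]. Let $G_j:\{0,1\}^m\to\{0,1\}^N$ be the generator for $\hat f_j$ and these sets. Define $H$ to list the strings $G_j(z)$ for all $j$ and

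- all $z\in\{0,1\}^m$, if $\log^2r>\ell$;
- all $z\in H_m(f)$, if $\log^2r\le\ell$.

The bounds on the length and on the procedure follow from Lemma 3 and the procedure for $F_{r,\ell}$. In the second case the seeds are read from the table, so evaluating $G_j$ needs only space $O(r)$.

Choose a constant $a_1$ such that $N^{a_1}$ exceeds $(N^\kappa+N^3)(nN)^c$. By linearity and Fact 2(2),
$$\mathrm{size}(\hat f_{j+1})\le\mathrm{size}(\hat f_j)+(nN)^c+1.$$
Also $\hat f_0=0$. By Fact 2(3), if $a$ is large enough and $\mathrm{size}(f)>N^a$, then $\mathrm{size}(\hat f_{2^n})>N^{a_1}$. Hence some $j$ satisfies
$$N^{a_1}<\mathrm{size}(\hat f_j)\le2N^{a_1}.$$

Let $E$ be a circuit of size at most $N^\kappa$ that accepts at least half of its inputs. Functions of $\ell$ variables have size $O(N)$. By Facts 2 and 3 and the choice of $a_1$, the circuit $E$ cannot distinguish $G_j$ from uniform with advantage $1/4$. So $E\circ G_j$ accepts at least a quarter of $\{0,1\}^m$. This settles the first case.

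In the second case, suppose that $E$ rejects all of $H$. Then $E\circ G_j$ rejects all of $H_m(f)$, and its size is at most $N^\kappa+2N^{a_1+1}$. Lemma 3 gives
$$\mathrm{size}(f)\le N^{O(1)}\,2^{O(\log^2r)}=N^{O(1)},$$
with an exponent independent of $a$. For large $a$ this is a contradiction. ∎

We now use the learner a second time.

**Lemma 5 (Condensation).** *There is a constant $\gamma>0$ such that, for every admissible $(r,\ell)$, a $(\varphi(r,\ell),2^\ell)$-procedure computes the table of a function $W_{r,\ell}$ on $4\ell$ variables. If $(r,\ell)$ is not easy, then $\mathrm{size}(W_{r,\ell})>2^{\gamma\ell}$.*

*Proof.* Let $N=2^\ell$. Choose a rational $\gamma>0$ so small that the learner takes at most $\sqrt N$ steps on $\ell$ variables, size bound $\lceil N^\gamma\rceil$ and error $1/4$.

For $w,\rho\in\{0,1\}^N$, run this learner $\lfloor\sqrt N\rfloor$ times on the function $w$, using disjoint parts of $\rho$ as coins. Say that $\rho$ *compresses* $w$ if some run outputs a circuit within distance $1/4$ of $w$. This relation is decidable in time $\mathrm{poly}(N)$, and it has two properties.

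- **(a)** If $\mathrm{size}(w)\le N^\gamma$, then a random $\rho$ fails to compress $w$ with probability at most $3^{-\lfloor\sqrt N\rfloor}$.
- **(b)** At least half of all strings $w$ are compressed by no $\rho$. Indeed, there are at most $2^{\sqrt N+1}$ possible hypotheses, and each is within distance $1/4$ of at most $2^{0.82N}$ strings.

Choose $\kappa$ so that any conjunction of at most $N^3$ instances of this relation, or of its negation, has size at most $N^\kappa$. This fixes the constant $a$ in Lemma 4. Let $H$ be the list from that lemma, and put $t=\lfloor\log|H|\rfloor+1$. Then $t=O(r^2)$, so $t\le N^3$. Members of lists are counted with multiplicity.

Set $Q_0=H$. For $i=1,\dots,t$:

- Let $w_i$ be the first member of $H$ that is compressed by the fewest members of $Q_{i-1}$.
- Let $Q_i$ consist of the members of $Q_{i-1}$ that compress $w_i$.

Let $W_{r,\ell}$ be $w_1\cdots w_t$, padded with zeros to length $N^4$. The relation can be tabulated on $H\times H$ in parallel. After that, each iteration only counts and compares, in space $O(\varphi(r,\ell))$. So this is a procedure of the required kind.

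Assume that $(r,\ell)$ is not easy, so that $H$ hits size $N^\kappa$. We claim that $|Q_i|\le|Q_{i-1}|/2$ for every $i$.

If not, every $w\in H$ is compressed by more than half of $Q_{i-1}$. Draw $\rho_1,\dots,\rho_t$ independently from $Q_{i-1}$. A given $w\in H$ escapes all of them with probability less than $2^{-t}<1/|H|$. So for some choice of $\rho_1,\dots,\rho_t$, every member of $H$ is compressed by one of them. Consider the circuit that accepts $w$ iff none of these strings compresses $w$. It rejects all of $H$, yet by (b) it accepts at least half of all strings. This contradiction proves the claim.

It follows that $Q_t$ is empty. Thus the circuit that accepts $\rho$ iff $\rho$ compresses all of $w_1,\dots,w_t$ rejects all of $H$. If every $w_i$ had size at most $N^\gamma$, then by (a) this circuit would accept at least a $1-N^33^{-\lfloor\sqrt N\rfloor}\ge1/2$ fraction of strings, which is again impossible. So some $w_i$ has size greater than $N^\gamma$. Since $w_i$ is a restriction of $W_{r,\ell}$, the lemma follows. ∎

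To start the iterations we need a function that is hard outright. For large $n$, let $Z_n$ be the lexicographically first function on $n$ variables with $\mathrm{size}(Z_n)>2^{n/2}$. It exists by counting. Exhaustive search finds it in space $O(2^n)$, which is a $(2^n,1)$-procedure.

**Lemma 6.** *There is an integer $b\ge1$ such that, given an easy pair $(r',\ell')$, each of the following tables can be computed in time $2^{O(\ell')}$ with success probability at least $3/4$:*

1. *$W_{r,\ell}$, for any given admissible $(r,\ell)$ with $b\,\varphi(r,\ell)\le r'$ and $b\ell\le\ell'$.*
2. *$Z_n$, for any given large $n$ with $2^{bn}\le r'$.*

*Proof.* By Fact 1, the machine $U$ decides a bit of $W_{r,\ell}$ using $O(\varphi(r,\ell))$ cells and $2^{O(\ell)}$ steps. It decides a bit of $Z_n$ using $2^{O(n)}$ cells and steps. Recall that $r'\le2^{\ell'}$. So for large $b$, each required bit is the value of $V^{r',\ell'}$ at an efficiently computable configuration. Apply Lemma 2 once, and evaluate the resulting circuit at these $2^{O(\ell')}$ configurations. ∎

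## 5 Lower Bounds from Randomized Learning Algorithms

### 5.1 Exponential Size with One Bit of Advice

*Proof (of Theorem 1).* Put $B=18b$. For each sufficiently large $\ell_0$ that is not divisible by $B$, define
$$r_0=2^{\ell_0},\qquad \ell_{i+1}=B\ell_i,\qquad r_{i+1}=\max\{\ell_{i+1},\ b\,\varphi(r_i,\ell_i)\}.$$
All pairs $(r_i,\ell_i)$ are admissible, because $b\,2^{2\ell_i}\le2^{B\ell_i}$.

**Some pair is easy.** Suppose not. Then $r_i>\ell_i$ for all $i$, and so $r_{i+1}=b\,\varphi(r_i,\ell_i)\le r_i^3$. In each step $\log^2r_i$ grows by a factor of at most $9$, while $\ell_i$ grows by a factor of at least $18$. Hence $\log^2r_i\le\ell_i$ for all large $i$. From then on $r_{i+1}=br_i$, so the ratio $r_i/\ell_i$ drops by a factor of $18$ in each step. This contradicts $r_i>\ell_i$.

**The first easy pair gives a hard function.** Let $Y_0=Z_{\lfloor\ell_0/b\rfloor}$, and let $Y_i=W_{r_{i-1},\ell_{i-1}}$ for $i\ge1$. The function $Y_i$ has at most $\ell_i$ variables.

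Let $i$ be the first index for which $(r_i,\ell_i)$ is easy. By Lemma 6, the table of $Y_i$ is computable with bounded error in time $2^{O(\ell_i)}$. If $i=0$, then $Y_i$ is hard by definition. If $i\ge1$, the preceding pair is not easy, and Lemma 5 applies. In both cases
$$\mathrm{size}(Y_i)>2^{2\varepsilon\ell_i},\qquad\text{where }\ 2\varepsilon=\min\{1/(4b),\ \gamma/B\}.$$

**The language.** Every length $n\ge1$ can be written uniquely as $B^i\ell_0$ with $B\nmid\ell_0$. Set the advice bit for $n$ to $1$ iff $\ell_0$ is sufficiently large and $i$ is the first easy index in its sequence. On advice $0$, reject. On advice $1$, compute $Y_i$ and evaluate it on a prefix of the input.

This language is in $\mathsf{BPE}/1$. Distinct values of $\ell_0$ give distinct lengths, so its circuit size exceeds $2^{2\varepsilon n}$ infinitely often. For the promise version, let the promise consist of the inputs whose length has advice $1$. ∎

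### 5.2 Beyond Half-Exponential Size without Advice

*Proof (of Theorem 2, Part 1).* Suppose that $\mathsf{BPE}\subseteq\mathsf{SIZE}(e_\alpha(n))$ for some $\alpha<1$. Choose an integer $k$ such that $\delta=1/k$ satisfies $\alpha+3\delta<1$. We prove the following for $j=0,\dots,k$.

> $(S_j)$: For all sufficiently large $\ell$, every admissible pair $(r,\ell)$ with $r\le e_{j\delta}(\ell)$ is easy.

Statement $(S_0)$ holds because the pairs $(\ell,\ell)$ are easy. Assume $(S_j)$ for some $j<k$. Let $R(n)$ be the approximation of $e_{j\delta}(n)$ from Observation 1(3), with $R(n)=n$ if $j=0$. By $(S_j)$, the pair $(R(n),n)$ is admissible and easy for all large $n$.

Define a language $L$ as follows. From an input of length $n$, read three fields of $\lfloor n/3\rfloor$ bits, giving integers $r,\ell$ and a string $x$. Reject unless
$$(r,\ell)\text{ is admissible},\qquad 12b\ell\le n,\qquad br^2\le R(n).\tag{3}$$
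If (3) holds, output the value of $W_{r,\ell}$ on the first $4\ell$ bits of $x$.

Apply Lemma 6 with $(r',\ell')=(R(n),n)$. It decides $L$ in time $2^{O(n)}$, with bounded error on *every* input of *every* sufficiently large length. The finitely many remaining inputs can be hardwired. Hence $L\in\mathsf{BPE}$, and by assumption $\mathrm{size}(L|_n)=O(e_\alpha(n))$.

Now let $(r,\ell)$ be admissible with $r\le e_{(j+1)\delta}(\ell)$, and put $n=\lceil e_{2\delta}(\ell)\rceil$. For large $\ell$, Observation 1 gives $n\ge12b\ell$ and
$$R(n)\ \ge\ e_{(j+2)\delta}(\ell)-2\ \ge\ b\,e_{(j+1)\delta}(\ell)^2\ \ge\ br^2.$$
Since $r\le2^\ell$, both integers fit in their fields. So (3) holds, and $W_{r,\ell}$ is a restriction of $L|_n$. By Observation 1 again,
$$\mathrm{size}(W_{r,\ell})\ \le\ O(e_\alpha(n))\ \le\ e_{\alpha+3\delta}(\ell)\ \le\ 2^{\gamma\ell}$$
once $\ell$ exceeds a threshold that does not depend on $r$. By Lemma 5, the pair $(r,\ell)$ is easy. This proves $(S_{j+1})$.

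By $(S_k)$, the pair $(2^n,n)$ is easy for all large $n$. Lemma 6 then places in BPE the language that evaluates $Z_{\lfloor n/b\rfloor}$ on a prefix of its $n$-bit input. This language needs circuits of size $2^{\Omega(n)}$, contradicting $\mathsf{BPE}\subseteq\mathsf{SIZE}(e_\alpha(n))$. ∎

### 5.3 Scaling Down

Let $L$ be decidable with bounded error in time $O(2^{c'n})$, possibly with one advice bit, and let $t$ be a time bound. Define $L^t$ on inputs of length $N$ as follows. Put $n=N-\lfloor\sqrt N\rfloor^2$. If $2^{c'n}\le t(N)$, apply $L$ to the first $n$ bits. Otherwise reject.

Apart from computing $t(N)$, this takes time $O(t(N))+\mathrm{poly}(N)$. It uses an advice bit only if $L$ does. For large $n$ and any $x\ge n^2$, the length $N=\lceil\sqrt x\rceil^2+n$ lies in $[x,4x]$ and encodes $n$. For this length,
$$t(N)\ge2^{c'n}\quad\Longrightarrow\quad\mathrm{size}(L^t|_N)\ge\mathrm{size}(L|_n).\tag{4}$$

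*Proof (of Theorem 2, Part 2).* Choose a rational $\beta'\in(\alpha,\beta)$, and $\eta>0$ with $2\eta<\beta'-\alpha$. By Part 1, some $L\in\mathsf{BPE}$ has $\mathrm{size}(L|_n)>e_{1-\eta}(n)$ infinitely often. Let $t$ be the approximation of $e_{\beta'}$ from Observation 1(3). Then $L^t\in\mathsf{BPTIME}(e_\beta)$.

Take $x=e_{1-\beta'+\eta/2}(n)$. For large $n$ we have $t(N)\ge e_{1+\eta/2}(n)-2\ge2^{c'n}$. If $L^t$ were in $\mathsf{SIZE}(e_\alpha)$, then (4) would give
$$\mathrm{size}(L|_n)\le O(e_\alpha(4x))\le e_{\alpha+1-\beta'+\eta}(n)\le e_{1-\eta}(n)$$
for all large $n$, a contradiction. ∎

*Proof (of Theorem 3).* We may assume $\delta\le1$. If $\mathsf P\not\subseteq\mathsf{P/poly}[\mathcal C]$, we are done, since $e_\delta$ is superpolynomial. Otherwise Theorem 2 gives a language in $\mathsf{BPTIME}(e_\delta)$ outside $\mathsf{SIZE}(e_{\delta/2})$, and this class contains $\mathsf{P/poly}[\mathcal C]$. ∎

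Finally, we check that Theorem 1 implies (1). Let $L$ be its hard language, and suppose $t(N)\ge N^K$ for all large $N$. Taking $x=2^{c'n/K}$ in (4) shows that $L^t$ needs general circuits of size $\Omega(N^{\varepsilon K/c'})$ infinitely often. Any constructible $t(N)=N^{\omega(1)}$ now gives the first statement of (1). Taking $t(N)=N^K$ with $K$ large gives the second.

## 6 Discussion and Open Questions

For classes whose polynomial-size circuits contain $\mathsf P$, Theorem 1 shows that randomized learners give the same exponential hardness as deterministic ones, up to the constant in the exponent and one advice bit. Theorem 2 removes that bit with an arbitrarily small loss on the fractional-exponential scale.

It remains open whether learnability implies $\mathsf{BPP}\not\subseteq\mathsf{SIZE}(n^k)[\mathcal C]$. Each round in Section 5.2 applies the assumed upper bound to a new language, with a new unknown constant, so the argument supports only constantly many rounds. For general circuits, extending Theorem 3 to a time bound $t$ below every $e_\delta$ would derive $\mathsf{BPTIME}(t)\ne\mathsf{BPP}$ from learnability. We know of no unconditional hierarchy theorem in that range.

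A second question is whether every learnable class satisfies $\mathsf{BPE}/1\not\subseteq\mathsf{SIZE}(2^{\varepsilon n})[\mathcal C]$, including those with $\mathsf P\not\subseteq\mathsf{P/poly}[\mathcal C]$. Our condensation derandomizes the learner itself, and for that it needs hardness against general circuits.
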